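# A Short Proof of the Information-Theoretic Limits on Exact Subgraph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subgraph alignment, one observes an Erdős–Rényi graph on $n$ vertices and a relabeled copy of a random induced subgraph on $m$ vertices, and must find where the copy came from. Shiu, Cheng and Wang placed the threshold for exact recovery at $\frac m2h(p)=\log n$, where $h(p)$ is the entropy of an edge indicator. We give a short, elementary proof of this threshold, accurate up to an additive term that may diverge arbitrarily slowly. The converse holds for all parameters, as they conjectured. The achievability theorem, as first stated, is false for sparse graphs. We prove it under a density condition that is weaker than the one in their revised paper and has the best possible constant.

## I. Introduction

The subgraph alignment problem asks for the position of a small pattern inside a large graph. In the model of Shiu, Cheng and Wang [1], [3], the large graph is $\mathrm{ER}(n,p)$ and the pattern is induced by $m$ random vertices, whose names are then hidden. One may ask for the vertex set alone, or for the names as well. The main theorem of [1] asserts that the set can be recovered when

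$$\frac m2h(p)-\log n\to\infty, \tag{1}$$

and that the names can be recovered if, in addition, $mp-\log m\to\infty$. A matching converse is stated there under side conditions and conjectured in general.

These two achievability assertions cannot be proved as printed, because both are false (Remark 1). The revised paper [2] replaces their hypotheses by

$$mh(p)\ge(2+\varepsilon)\log n,\qquad m\min\{p,1-p\}-\frac{64(2+\varepsilon)^2}{\varepsilon^2}\log m\to\infty, \tag{2}$$

for a fixed $\varepsilon\in(0,1)$. Its converse assumes $mh(p)\le(2-\varepsilon)\log n$.

This paper makes three contributions.

1. ***A simpler proof.*** For achievability, we observe that a false alignment makes part of the graph a function of the rest. One bound then covers both recovery criteria and every overlap with the true alignment. The converse is a direct count. We do not use structural entropy [13], Fano's inequality or Wright's asymmetry theorem [12].
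2. ***Information-theoretic limits.*** We obtain the original condition (1), every converse of [1], and the converse conjectured there. The achievability and converse theorems of [2] follow as special cases.
3. ***The density condition.*** Our only added hypothesis is that $mp$ exceeds about $6.52\log m$. We show that the constant is optimal and locate the different threshold that applies below it.

### A. Related Work

The closest work is [2]. It assigns to each vertex set the information content of the pairs meeting it, and it restricts a first-moment bound to an event on which these weights are large. We adopt both ideas. The view of the converse as a compression problem comes from [1], and our count is a form of the standard one-shot source coding converse [14].

Following the cycles that a permutation induces on vertex pairs is standard in graph alignment [4]. Huang, Song and Yang [5] use the corresponding paths and cycles for partial maps. Our estimate of the expected number of automorphisms is the classical computation of Erdős and Rényi [11].

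Chatterjee and Diaconis [6] and Surya, Warnke and Zhu [7] study induced copies of a dense random graph in an *independent* random graph. As in [7], we compare edge counts of subsets with the realized total, not its expectation. Balanced patterns play a similar role in planted subgraph recovery [8]. Our density constant is known as the point where the minimum degree passes half the average degree, and it governs spanning-tree packing and arboricity [9]. See also [10] on dense balanced graphs. We claim no novelty for the statement of Lemma 6, but we prove it directly.

### B. Overview of the Paper

Section II recalls the model, Section III states the results, and Section IV proves the main theorems. Section V concludes. The appendices compare our results with [1], [2] and prove a supplementary theorem for sparse graphs.

### C. Notation

Logarithms are natural, and limits are taken as $n\to\infty$, possibly along a subsequence. We write w.h.p. for "with probability tending to one". A graph $H$ has $e_H$ edges and $\mathrm{Aut}_H$ automorphisms. Put

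$$q=1-p,\qquad h=h(p)=-p\log p-q\log q,\qquad M=\binom m2,$$

$$\varphi(a)=1-a+a\log a,\qquad \kappa=\varphi(1/2)=\frac{1-\log2}{2}.$$

The function $\varphi$ decreases from $1$ to $0$ on $(0,1]$, and $1/\kappa=6.517\ldots$.

## II. Problem Formulation

### A. Erdős–Rényi Subgraph Pair Model

Let $1\le m<n$ and $G\sim\mathrm{ER}(n,p)$. Independently of $G$, draw a uniform $m$-set $\mathcal S\subseteq[n]$ and a uniform bijection $\pi:\mathcal S\to[m]$. Relabeling $H=G[\mathcal S]$ by $\pi$ gives $H_\pi$. The observation is $(G,H_\pi)\sim\mathcal G(n,m,p)$.

Complementing both graphs exchanges $p$ and $q$, so **we assume $p\le1/2$ throughout**, as in [1]. We will use the implication

$$mp\to\infty\quad\Longrightarrow\quad \frac{mh}{\log m}\to\infty. \tag{3}$$

It holds because, for each fixed $C$, eventually $mh(p)\ge mh(C/m)\ge C\log(m/C)$.

### B. Recovery Criterion

*Exact set recovery* is achievable if some estimator finds $\mathcal S$ w.h.p. *Exact permutation recovery* is achievable if some estimator finds $(\mathcal S,\pi)$ w.h.p.

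Call an injection $\psi:[m]\to[n]$ an *embedding* if it maps edges of $H_\pi$ to edges of $G$ and non-edges to non-edges. The prior of $\pi^{-1}$ is uniform and independent of $G$, so its posterior is uniform over the embeddings. The maximum a posteriori (MAP) estimator therefore outputs an embedding, and it succeeds whenever there is only one.

Conversely, if a second embedding exists with probability $\delta$, then every estimator of $(\mathcal S,\pi)$ errs with probability at least $\delta/2$. The same holds for estimators of $\mathcal S$ if an embedding with a different image exists with probability $\delta$, since each image carries exactly $\mathrm{Aut}_H$ embeddings.

When estimating the probabilities of these events, we take $\mathcal S=[m]$ and $\pi=\mathrm{id}$, by symmetry.

## III. Main Results

All statements concern $(G,H_\pi)\sim\mathcal G(n,m,p)$.

**Theorem 1 (Achievability).** *If (1) holds and*

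$$\kappa mp-\log m\to\infty, \tag{4}$$

*then the MAP estimator achieves exact permutation recovery, and hence exact set recovery.*

**Theorem 2 (Converse).** *If*

$$\frac m2h(p)-\log n\to-\infty, \tag{5}$$

*then neither form of exact recovery is achievable. Exact permutation recovery is also not achievable if $mp-\log m\to-\infty$.*

A density condition is needed because a vertex of low degree in $H$ can be replaced by a vertex outside $H$.

**Proposition 3 (Single-Vertex Obstructions).** *Exact set recovery is not achievable in either of the following cases:*

*(i) $mp=O(1)$;*

*(ii) $mp\to\infty$ and, for some fixed $a\in(0,1/2)$ and $\varepsilon\in(0,1)$,*

$$\varphi(a)\,mp\le(1-\varepsilon)\log m\qquad\text{and}\qquad\log n\ge(a+\varepsilon)\,mh.$$

**Remark 1 (Counterexamples).** Take $m=\lfloor n/2\rfloor$ and $p=3/m$. Then $\frac m2h\sim\frac32\log n$, so (1) holds, yet case (i) applies. This refutes [1, Theorem 4].

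Next fix any $\gamma\in(1,1/\kappa)$, and choose $0<a<b<1/2$ with $\gamma\varphi(a)<1$. Take

$$m=\Big\lceil\exp\sqrt{(\log n)/(b\gamma)}\Big\rceil,\qquad p=\frac{\gamma\log m}{m}.$$

Then $mh\sim\gamma\log^2m\sim b^{-1}\log n$. Both (1) and $mp-\log m\to\infty$ hold, yet case (ii) applies. This refutes [1, Theorem 5]. It also shows that Theorem 1 fails if $\kappa$ is replaced by any larger constant.

The last result shows that case (ii) is tight. It is not used for Theorems 1 and 2.

**Theorem 4 (Achievability for Sparse Patterns).** *Fix $a\in(0,1/2)$ and $\varepsilon>0$. The MAP estimator achieves exact permutation recovery if*

$$\varphi(a)\,mp\ge(1+\varepsilon)\log m\qquad\text{and}\qquad\log n\le(a-\varepsilon)\,mh.$$

*Proof.* See Appendix B. ∎

Thus, when $mp\sim\gamma\log m$ with $1<\gamma<1/\kappa$, the threshold is $\log n\sim a\,mh$, where $a<1/2$ solves $\gamma\varphi(a)=1$.

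## IV. Proof of Main Theorems

The case $p=0$ falls under Proposition 3(i), so let $p>0$. Give each edge of $G$ the *weight* $\log(1/p)$ and each non-edge the weight $\log(1/q)$. A configuration of total weight $s$ on a fixed set of pairs then has probability $e^{-s}$.

For $U\subseteq[m]$, let $P_U$ be the set of pairs in $[m]$ that meet $U$. Let $e_U$ be the number of edges in $P_U$, and let $W(U)$ be the total weight of $P_U$. If $|U|=k$, then

$$|P_U|=\frac kmM+\frac{k(m-k)}2,\qquad W(U)=e_U\log\frac qp+|P_U|\log\frac1q. \tag{6}$$

The weight $W([m])$ has mean $Mh$ and variance $Mpq\log^2(q/p)\le M$. By Chebyshev's inequality,

$$\frac{W([m])}m-\frac m2h\quad\text{is bounded in probability.} \tag{7}$$

Both proofs compare $W([m])/m$ with the midpoint

$$w_*=\frac12\Big(\frac m2h+\log n\Big).$$

### A. Proof of Achievability Theorem

For real $w$, let $\mathcal T_w$ be the event that

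$$W(U)\ge w|U|+\frac p2|U|(m-|U|)\qquad\text{for all }U\subseteq[m].$$

**Lemma 5.** *If $p\ge1/m$, then the probability that $\mathcal T_w$ holds and a second embedding exists is at most*

$$\sum_{\substack{0\le i,j\le m\\(i,j)\ne(0,0)}}\binom mi e^{-pi(m-i)/4}\,\big(ne^{-w}\big)^i\,\big(m^3e^{-w/2}\big)^j. \tag{8}$$

*Proof.* Fix an injection $\psi\ne\mathrm{id}$. Let $B$ be the set of vertices it moves, and let $A\subseteq B$ be the set it sends outside $[m]$. Put $i=|A|$ and $j=|B\setminus A|$. At most $\binom mi n^im^{2j}$ injections have these values of $i$ and $j$.

Draw an arrow from each pair $e\in P_B$ to the pair $\psi(e)$. The directed cycles are disjoint. Delete one pair from each cycle, loops included, and let $F$ be what remains of $P_B$. The set $F$ depends only on $\psi$.

If $\psi$ is an embedding, the two ends of an arrow are both edges or both non-edges. Starting at any pair of $F$, the arrows eventually lead out of $F$. Hence, once $G$ is given outside $F$, at most one configuration on $F$ makes $\psi$ an embedding. By independence, for every $s$,

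$$\Pr(\psi\text{ is an embedding and }F\text{ has weight at least }s)\le e^{-s}. \tag{9}$$

Now suppose that $\psi$ is an embedding and $\mathcal T_w$ holds. All cycles lie in $P_B\setminus P_A$, because the image of a pair in $P_A$ has no outgoing arrow. The pairs on a cycle have equal weights, so a cycle of length at least two loses at most half its weight in the deletion. A loop consists of two vertices of $B\setminus A$ that $\psi$ swaps, so the loops weigh at most $j\log(1/p)\le j\log m$ in total. The weight of $F$ is therefore at least

$$\frac{W(A)+W(B)}2-j\log m\ \ge\ iw+\frac p4\,i(m-i)+j\Big(\frac w2-\log m\Big).$$

Apply (9) with $s$ equal to the right-hand side, and sum over $\psi$. ∎

To verify $\mathcal T_{w_*}$, we show that $H$ is balanced: every vertex set meets at least its proportional share of the edges.

**Lemma 6.** *Under (4), w.h.p. $e_U\ge\frac{|U|}m e_H$ for all $U\subseteq[m]$.*

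*Proof.* Equality holds for $U=\emptyset$ and $U=[m]$. Fix $U$ of size $0<k<m$, and put $\alpha=k/m$ and $\beta=1-\alpha$. The number $N$ of pairs of $[m]$ that miss $U$ is at most $\beta^2M$. By Markov's inequality, independence and $1+x\le e^x$,

$$\begin{aligned}\Pr(e_U<\alpha e_H)\le\mathbb E\,2^{\alpha e_H-e_U}&\le\exp\Big(p\big[(M-N)2^{\alpha-1}+N2^\alpha-M\big]\Big)\\&\le\exp\Big(pM\Big[2^\alpha\,\frac{1+\beta^2}2-1\Big]\Big).\end{aligned}$$

The Taylor coefficients of $2^\alpha$ of degree at least two are positive and sum to $2\kappa$. Thus

$$2^\alpha\le1+\alpha\log2+2\kappa\alpha^2=1+\alpha-2\kappa\alpha\beta.$$

Since $(1+\alpha)(1+\beta^2)=2-\alpha^2\beta$, $\ 1+\beta^2\ge2\beta$ and $2\kappa\le\frac12$, we get

$$2^\alpha\,\frac{1+\beta^2}2-1\le-\tfrac12\alpha^2\beta-2\kappa\alpha\beta^2\le-2\kappa\alpha\beta.$$

Put $\lambda=\kappa(m-1)p$. By the union bound, it suffices to show that

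$$\sum_{k=1}^{m-1}\binom mk e^{-\lambda k(m-k)/m}\to0. \tag{10}$$

This is the familiar sum from the connectivity threshold. By (4), $\lambda=\log m+t$ with $t\to\infty$. By symmetry, consider only $k\le m/2$. Use $\binom mk\le(em/k)^k$ and Bernoulli's inequality $m^{k/m}\le1+k\le2k$. The $k$th term is then at most

$$\Big(\frac ek\,m^{k/m}e^{-t/2}\Big)^k\le\big(2e^{1-t/2}\big)^k,$$

which proves (10). ∎

*Proof of Theorem 1.* By (1) and (7), w.h.p. $W([m])\ge mw_*$. By Lemma 6, (6) and $\log(1/q)\ge p$, w.h.p. every $U\subseteq[m]$ satisfies

$$W(U)\ge\frac{|U|}mW([m])+\frac p2|U|(m-|U|).$$

So $\mathcal T_{w_*}$ holds w.h.p.

Apply Lemma 5 with $w=w_*$. We have $x:=ne^{-w_*}\to0$ by (1), and $y:=m^3e^{-w_*/2}\to0$ by (3). Since $p/4\ge\lambda/m$, (10) shows that all the coefficients $\binom mi e^{-pi(m-i)/4}$ are eventually at most $1$. Hence (8) is at most

$$\frac1{(1-x)(1-y)}-1\to0,$$

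and the embedding is unique w.h.p. ∎

### B. Proof of the Single-Vertex Obstructions

Call $v\notin[m]$ a *twin* of $u\in[m]$ if they have the same neighbors in $[m]\setminus\{u\}$. Replacing $u$ by a twin gives an embedding with a different image. It therefore suffices to find a twin with probability bounded away from zero.

*Proof of Proposition 3.* (i) The vertices $1$ and $m+1$ both have no neighbor in $\{2,\dots,m\}$ with probability $q^{2(m-1)}\ge16^{-mp}$.

(ii) Here $p=O(\log m/m)$. Let $d=\lfloor amp\rfloor$, and fix $R\subseteq[m]$ of size $r=\lceil m^{1-\varepsilon/2}\rceil$. Independently, each vertex of $R$ has exactly $d$ neighbors in $[m]\setminus R$ with probability

$$\binom{m-r}{d}p^dq^{m-r-d}=e^{-(\varphi(a)+o(1))mp}\ge m^{-1+\varepsilon-o(1)},$$

by Stirling's formula. So w.h.p. some vertex of $R$ does; let $u$ be the first. The pairs inside $R$ have not been examined, so $u$ has no neighbor in $R$ with probability $q^{r-1}\to1$. Thus w.h.p. $u$ has degree $d$ in $H$.

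Given such an $H$, each outside vertex is independently a twin of $u$ with probability

$$p^dq^{m-1-d}=e^{-(a+o(1))mh},$$

because $h\sim p\log(1/p)$. By (3) and the hypothesis on $n$, eventually $n-m\ge\frac12e^{(a+\varepsilon)mh}$. Hence $u$ has a twin w.h.p. ∎

### C. Proof of Converse Theorem

**Lemma 7.** *For every estimator $\hat{\mathcal S}$ and every real $w$,*

$$\Pr(\hat{\mathcal S}=\mathcal S)\le\Pr\big(W([m])>mw\big)+\Big(\frac{e^{1+w}}n\Big)^m\,\mathbb E\,\mathrm{Aut}_H.$$

*Proof.* Let $Q$ be the law $\mathrm{ER}(m,p)$, and let $T$ be the set of graphs $K$ on $[m]$ with $Q(K)\ge e^{-mw}$. The first term on the right equals $\Pr(H_\pi\notin T)$.

Condition on $G$ and on any randomness of the estimator. The injection $\pi^{-1}$ is uniform among $\binom nm m!\ge(n/e)^m$ possibilities. For each $K$, at most $\mathrm{Aut}_K$ of them produce the pattern $K$ and have image $\hat{\mathcal S}(G,K)$. Therefore

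$$\Pr(\hat{\mathcal S}=\mathcal S,\ H_\pi\in T)\le\Big(\frac en\Big)^m\sum_{K\in T}\mathrm{Aut}_K\le\Big(\frac en\Big)^me^{mw}\sum_KQ(K)\,\mathrm{Aut}_K.\qquad∎$$

*Proof of Theorem 2.* Assume (5). It suffices to rule out set recovery along a subsequence, so we may assume that one of three cases holds.

*Case 1: $mp=O(1)$.* Apply Proposition 3(i).

*Case 2: $mp\to\infty$ and $mp\le5\log m$.* Since $5\kappa<1$, some $a<1/2$ has $5\varphi(a)<1$. Eventually $\log n\ge\frac m2h$, so Proposition 3(ii) applies with a small $\varepsilon$.

*Case 3: $mp\to\infty$ and $mp>5\log m$.* By (6), a permutation of $[m]$ that moves exactly $k$ vertices moves at least $k(m-1)/2-k/2$ pairs. A cycle of $\ell\ge2$ pairs consists only of edges or only of non-edges with probability

$$p^\ell+q^\ell\le(p^2+q^2)^{\ell/2}\le e^{-p\ell/2}.$$

Distinct cycles are independent, so the permutation is an automorphism with probability at most $e^{-pk(m-2)/4}\le m^{-k}$. There are at most $m^k$ such permutations, whence $\mathbb E\,\mathrm{Aut}_H\le m+1\le2^m$. Lemma 7, (5) and (7) now give

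$$\Pr(\hat{\mathcal S}=\mathcal S)\le\Pr\big(W([m])>mw_*\big)+\big(2e^{1+w_*}/n\big)^m\to0.$$

For the second assertion, suppose that $mp-\log m\to-\infty$. The number of isolated vertices of $H$ has mean $\mu=mq^{m-1}\to\infty$ and variance at most $\mu+\mu^2p/q=o(\mu^2)$. So w.h.p. there are at least two, and swapping them gives a second embedding. ∎

## V. Conclusion and Future Research Direction

Under (4), exact recovery is possible when $\frac m2h(p)-\log n\to\infty$ and impossible when this difference tends to $-\infty$. At smaller logarithmic densities, a vertex of low degree can be replaced before the pattern as a whole becomes ambiguous, and the threshold moves.

We have located that second threshold only to first order, and we have not treated achievability when $mp\le(1+o(1))\log m$. A natural next step is to describe these ranges precisely in terms of the minimum degree of $H$.

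## Appendix A. Comparison

### A. Comparison between Achievability Results

The first moment in [1] is computed as if $H$ were independent of $G$. It therefore misses the copies that share most of their vertices with the true one, which are the copies found in Proposition 3.

The conditions (2) imply (1) and (4), since $64(2+\varepsilon)^2/\varepsilon^2>576>1/\kappa$. So Theorem 1 contains [2, Theorem 6]. The proof in [2] sorts competing embeddings by their overlap with the true one, and analyzes consistency inside and outside the overlap by permutation lifting. Here that analysis is replaced by (9) and the observation that a cycle other than a loop loses at most half its weight.

### B. Comparison between Converse Results

Every set-recovery converse condition in [1, Theorems 6–8] and [2, Theorem 7] implies (5), which is the condition conjectured in [1, Section V]. The remaining condition of [1, Theorem 8] is the second assertion of Theorem 2.

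The earlier general converses need only a small part of our argument. Lemma 7 with the trivial bound $\mathrm{Aut}_H\le m^m$, together with (7), rules out recovery when $\frac m2h-\log\frac nm\to-\infty$. This is [1, Theorem 6].

That statement and Proposition 3(i) also give [2, Theorem 7]. Indeed, suppose that $mh\le(2-\varepsilon)\log n$. Along a subsequence, either $mp$ is bounded, or $\log m=o(\log n)$ by (3).

## Appendix B. Proof of Theorem 4

The hypotheses imply (1), $m\to\infty$ and $mp\ge\log m$. Theorem 1 covers $mp\ge7\log m$, so we may assume that $p\to0$.

We claim that w.h.p. $e_U\ge a|U|mp$ for all $U\subseteq[m]$. For $|U|=k\ge1$, the variable $e_U$ is binomial with mean $\mu=pk\big(m-\frac{k+1}2\big)$. Chernoff's bound states that $\Pr(e_U\le t)\le e^{-\mu\varphi(t/\mu)}$ for $0<t\le\mu$. Take $t=akmp$.

- If $k\le m/\log m$, then $\mu=(1-o(1))kmp$ uniformly. The probability that some $k$-set fails is at most $m^ke^{-(1-o(1))\varphi(a)kmp}\le m^{-\varepsilon k/2}$.
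- If $k>m/\log m$, then $\mu\ge pk(m-1)/2$ and $t/\mu\le2a+o(1)$. The probability that some $k$-set fails is at most $(e\log m)^km^{-ck}$, for a constant $c=c(a)>0$.

Summing over $k$ proves the claim.

By (6), $\mathcal T_w$ then holds w.h.p. with $w=amp\log(q/p)=(a-o(1))mh$. By (3), both $mne^{-w}$ and $m^3e^{-w/2}$ tend to zero. Since $\binom mi\le m^i$, the sum (8) tends to zero, and the embedding is unique w.h.p. ∎
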